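\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\epsilon}
\newcommand{\wt}{\widetilde w}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\ep}

\begin{document}

\title{Self-tuned multitask adaptation over asynchronous networks attains centralized performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multitask diffusion strategies couple neighboring agents through co-regularization factors, and it has been asked how the agents could choose these factors themselves. We show that it is enough for each agent to tune its weights against its own prediction error. In a static Gaussian model, every equilibrium of this selfish tuning is the centralized minimum mean-square-error estimator if the tasks are Markov with respect to the network, and none is otherwise. For streaming data, we give a recursion that reaches approximate equilibrium while nodes sleep and links fail. With no statistical model for the slowly varying tasks, one run competes with every centralized estimator whose edge penalties are sums of convex quadratic and convex Lipschitz functions. When the tasks form a slowly drifting Gauss--Markov field with unknown clusters, correlations and noise levels, the network comes within a factor $1+\delta$ of the mean-square deviation of the centralized Kalman filter that knows the model. The message length does not depend on the size of the network, and link failures cost nothing to first order.
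\end{abstract}

\section{Introduction}

Agents that process streaming data can improve their estimates by sharing them with their neighbors, and diffusion strategies are a standard way to do so~\cite{sayed}. In a multitask network, the agents seek different but related parameter vectors. The usual design adds to the local costs a co-regularization term that pulls neighboring estimates together~\cite{chen,prox,graphs}. Nassif, Richard, Ferrari and Sayed~\cite{source} analyzed this design when agents switch off and links fail at random. They worked with a Nash equilibrium among known clusters, took the co-regularization factors as given, and observed that random events degrade the mean-square deviation (MSD). They closed with two questions. How can the nodes adjust the factors autonomously so as to optimize performance? And what can be achieved with other co-regularizers, such as those that promote sparsity?

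The first question is difficult because each factor affects the error at every node. Existing answers are partial. Clustering rules decide which neighbors share the same task~\cite{zhao}. Adaptive factors for sparse penalties are proposed in~\cite{prox}, and weights between known clusters are optimized locally in~\cite{wang}. The closest results are those of Wan and Vlaski~\cite{wan1,wan2}. They assume static tasks drawn from a Gaussian Markov random field, estimate its Laplacian in a non-cooperative phase, and then run multitask diffusion. Their guarantees hold for small step-sizes and large parameter dimension, and their benchmark is diffusion with the true Laplacian. Distributed Kalman filters with optimized gains require the model~\cite{das}. Adaptive strategies that reach centralized efficiency are known for one static parameter shared by all nodes~\cite{kar}.

Agents that regress on the estimates of their neighbors have also been studied in economics and learning theory. They aggregate all information about a common static Gaussian state~\cite{mossel}, but they can be far from efficient when that state moves~\cite{dasaratha}. The static game we start from is a version of the conditional guessing game of Babus and Kondor~\cite{babus}, who consider equicorrelated values. For a common label and a directed acyclic network, least-squares orthogonality gives aggregation along long paths~\cite{kearns,bateni}.

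In this work we move the Nash equilibrium from the estimates to the weights, and we show that this solves the tuning problem. At equilibrium, the error of each node is orthogonal to everything the node can compute locally. The gradient of any co-regularized cost is computed locally, even though its minimizer depends on the whole network. Summing the local orthogonality relations therefore compares the network with all such minimizers at once. We obtain three results.
\begin{itemize}
\item In the static Gaussian model, selfish tuning is exactly optimal if and only if the tasks are Markov with respect to the network (Theorem~\ref{th:game}).
\item A simple asynchronous recursion enforces the orthogonality relations (Theorem~\ref{th:local}). With no model for the tasks, it competes with Laplacian, sparse and group-sparse co-regularization simultaneously, for all edge weights (Theorem~\ref{th:universal}).
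\item If each node also estimates a few past values of its task, the network tracks an unknown Gauss--Markov field as accurately as the centralized Kalman filter, up to a factor $1+\delta$ (Theorem~\ref{th:kalman}). In this model, no other strategy can do appreciably better. This includes the strategy of~\cite{source} with any tuning.
\end{itemize}
The streaming guarantees concern time averages, to first order in the adaptation rate. Some of the tools are borrowed. The passage from individual to collective optimality is in the spirit of Radner's theorem on teams~\cite{radner}. Orthogonality tests are combined with convexity in~\cite{gopalan}. Online gradient ascent is analyzed in~\cite{zinkevich}, and letting an online learner choose the increments of an iteration is an idea from~\cite{cutkosky}.

Section~\ref{sec:model} describes the game, the asynchronous model and the algorithm. Section~\ref{sec:perf} contains the performance analysis. Section~\ref{sec:examples} works out three examples, the last of which marks the limit of selfish tuning.

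\section{Self-tuned multitask adaptation over asynchronous networks}
\label{sec:model}

The network is an undirected graph with $N$ nodes. We use the following symbols.

\medskip
\begin{tabular}{ll}
$\N_k^-$ & Neighbors of node $k$, not including $k$.\\
$w_k^\star,\ w_k,\ \wt_k$ & Task of node $k$ in $\R^L$, its estimate, and the error $w_k^\star-w_k$.\\
$y_k$ & Stand-alone statistic of node $k$, such as its non-cooperative LMS estimate.\\
$w^\star,\ w,\ \wt,\ y$ & The same vectors stacked over the nodes.\\
$\|\cdot\|,\ \|\cdot\|_F$ & Euclidean or spectral norm, and Frobenius norm.\\
$\|x\|_J^2,\ \|U\|_{L^p}$ & $x^\top Jx$, and $(\E\|U\|^p)^{1/p}$.\\
$\Pi_r$ & Projection onto the centered Euclidean or Frobenius ball of radius $r$.
\end{tabular}
\medskip

\noindent A block matrix is called \emph{local} if its $(k,\ell)$ block is zero whenever $k$ and $\ell$ are distinct and not adjacent.

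\subsection{Co-regularization as a game}

Suppose first that $w^\star$ and $y$ are square-integrable random vectors with an arbitrary joint law. If node $k$ minimizes a quadratic fit to $y_k$ plus a quadratic co-regularizer, its estimate has the form
\begin{equation}
\label{eq:rule}
w_k=B_ky_k+\sum_{\ell\in\N_k^-}P_{k\ell}\,w_\ell .
\end{equation}
We now let each node choose the matrices $B_k$ and $P_{k\ell}$ in its own interest. A linear function $w$ of $y$ is an \emph{equilibrium} if, for every $k$, the vector $w_k$ minimizes $\E\|w_k^\star-w_k\|^2$ among all expressions~\eqref{eq:rule}, the estimates of the neighbors being held fixed.

\begin{theorem}[\textbf{Efficiency of selfish tuning}]
\label{th:game}
Let $S=\diag\{S_k\}\succ0$ and $\Lambda\succeq0$. Put $J=S+\Lambda$ and $m=J^{-1}Sy$.
\begin{enumerate}
\item If $\Lambda$ is local, every equilibrium satisfies
\begin{equation}
\label{eq:pyth}
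\E\|w^\star-w\|_J^2+\E\|w-m\|_J^2=\E\|w^\star-m\|_J^2 .
\end{equation}
\item Suppose that $\Lambda\succ0$, and that $w^\star$ and $y-w^\star$ are independent centered Gaussian vectors with covariances $\Lambda^{-1}$ and $S^{-1}$, so that $m=\E[w^\star\mid y]$. If $\Lambda$ is local, then $m$ is the unique equilibrium. Otherwise $m$ is not an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
At equilibrium, $\wt_k$ is orthogonal to all linear functions of $y_k$ and the neighboring estimates, and hence also to those of $w_k$. If $\Lambda$ is local, the $k$-th block of $J(w-m)=Jw-Sy$ is a sum of such functions. Summing over $k$ gives $\E\,\wt^\top J(w-m)=0$, which is~\eqref{eq:pyth}.

In the Gaussian case with $\Lambda$ local, the $k$-th row of $Jm=Sy$ puts $m_k$ in the form~\eqref{eq:rule}. Since $w^\star-m$ is orthogonal to $y$, the vector $m$ is an equilibrium. The same orthogonality gives $\E\|w^\star-w\|_J^2=\E\|w^\star-m\|_J^2+\E\|w-m\|_J^2$ for any equilibrium $w$. Comparing with~\eqref{eq:pyth} yields $w=m$.

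Conversely, suppose that $m$ satisfies~\eqref{eq:rule}, and substitute $y_k=S_k^{-1}\sum_jJ_{kj}m_j$. The covariance of $m$ is nonsingular, so we may match coefficients. Those of $m_k$ give $B_kS_k^{-1}J_{kk}=I$, so $B_k$ is invertible. Those of $m_j$, for $j\neq k$ not adjacent to $k$, give $B_kS_k^{-1}J_{kj}=0$. Hence $\Lambda_{kj}=0$.
\end{proof}

The equilibrium in~\eqref{eq:pyth} does not depend on $S$ or $\Lambda$. It is thus at least as good as every quadratically co-regularized estimator, in the norm that defines that estimator. The rest of the paper carries this fact over to streaming data.

\subsection{Asynchronous self-tuned adaptation}

At iteration $i$, node $k$ observes $d_k(i)=x_k^\top(i)w_k^\star(i)+z_k(i)$, where $x_k(i)$ is a regressor and $z_k(i)$ is noise. It forms $H_k(i)=x_k(i)x_k^\top(i)$ and $b_k(i)=x_k(i)d_k(i)$. When the node is asleep we set $x_k(i)=0$. The node also stores the latest estimate received from each neighbor $\ell$. This copy is $w_\ell(i-\tau_{k\ell}(i))$, where the age $\tau_{k\ell}(i)\in\{0,\dots,i-1\}$ accounts for failures and delays. We state the model in terms of $(H_k,b_k)$, because Section~\ref{sec:tracking} uses several samples per iteration.

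\begin{assumption}[Streaming data]
\label{as:data}
There is a filtration $(\F_i)$ for which $w^\star(i)$, $y(i)$ and the ages at time $i$ are $\F_{i-1}$-measurable, while $H_k(i)=H_k^\top(i)$ and $b_k(i)$ are $\F_i$-measurable. Conditionally on $\F_{i-1}$:
\begin{itemize}
\item $H_k(i)$ has a fixed mean $R_k\succeq\lambda I$ with $\lambda>0$, and $\|H_k(i)\|^4$ has mean at most $\kappa^4$;
\item $b_k(i)-H_k(i)w_k^\star(i)$ has mean zero and second moment at most $\sigma^2$.
\end{itemize}
\end{assumption}

\begin{assumption}[Variation and staleness]
\label{as:slow}
For the horizon $T$, and for all $i$, $k$ and $\ell\in\N_k^-$,
\begin{gather*}
\|w_k^\star(i)-y_k(i)\|_{L^4}\le s,\qquad \|y_k(i+1)-y_k(i)\|_{L^4}\le\nu,\\
\frac1T\sum_{j=1}^T\E\|w_k^\star(j+1)-w_k^\star(j)\|\le\nu,\qquad
\sum_{n\ge1}\mathbb P(\tau_{k\ell}(i)\ge n)^{1/4}\le\tau .
\end{gather*}
\end{assumption}

Bernoulli links with success probability at least $r$, as in~\cite{source}, give $\tau\le4/r$. Arbitrary delays bounded by $\tau$ are also allowed. Failures may be correlated over time and space, and the tasks may jump occasionally.

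Each node uses a \emph{feature map} $\phi_k(y_k,w_k,\{a_\ell\}_{\ell\in\N_k^-})$, which is vector-valued and $2$-Lipschitz in each $a_\ell$. We write $\phi_k(i)$ for its value when the $a_\ell$ are the stored copies. We write $\phi_k^\circ(i)$ for its value when they are the current estimates $w_\ell(i)$. Starting from $v_k(1)=0$ and $C_k(1)=0$, node $k$ runs
\begin{equation}
\label{eq:alg}
\left\{
\begin{aligned}
w_k(i)&=y_k(i)+v_k(i),\\
v_k(i+1)&=\Pi_D\big[v_k(i)+\mu\,H_k(i)\,C_k(i)\,\phi_k(i)\big],\\
C_k(i+1)&=\Pi_1\big[C_k(i)+\beta\,\big(b_k(i)-H_k(i)w_k(i)\big)\phi_k^\top(i)\big].
\end{aligned}\right.
\end{equation}
Only $w_k(i)$ is transmitted. When the features are the differences $a_\ell-w_k$, the product $C_k(i)\phi_k(i)$ is a co-regularization step whose matrix weights are the blocks of $C_k(i)$. The last line adjusts these weights using the prediction error of node $k$ alone. The factor $H_k(i)$ in the second line removes any need to know $R_k$.

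\section{Performance of self-tuned adaptation over asynchronous networks}
\label{sec:perf}

\subsection{Local error behavior analysis}

We measure the distance of node $k$ from equilibrium by
\[
\Delta_k=\Big\|\frac1T\sum_{i=1}^T\E\big[\wt_k(i)\,\phi_k^\circ(i)^\top\big]\Big\|_F .
\]

\begin{theorem}[\textbf{Approach to equilibrium}]
\label{th:local}
Let Assumptions~\ref{as:data} and~\ref{as:slow} hold. Suppose that $D\ge s$ and that $\|\phi_k(i)\|_{L^4}\le\Phi$ for all $k,i$. Then
\begin{align}
\Delta_k\le{}&\frac1\lambda\Big[\frac{D^2}{2\mu T}+\frac{4D\nu}{\mu}+\frac{\mu\kappa^2\Phi^2}{2}+\frac{\kappa\Phi s^3}{D^2}
+\frac1{2\beta T}+\frac{\beta\Phi^2(\sigma+2\kappa D)^2}{2}\Big]\notag\\
&+4|\N_k^-|\,D\tau(\nu+\mu\kappa\Phi).\label{eq:defect}
\end{align}
\end{theorem}

\begin{proof}
We drop the index $k$. Put $u=w^\star-y$, $\bar u=\Pi_Du$ and $g=HC\phi$. Then $\wt=u-v$, $\|\wt\|_{L^4}\le2D$ and $\|g\|_{L^4}\le\kappa\Phi$.

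We first show that the steps actually taken cannot be strongly correlated with the error. Projections are nonexpansive, and $\bar u$ and $v$ lie in the ball of radius $D$. Hence
\[
\|\bar u(i+1)-v(i+1)\|^2\le\|\bar u(i)-v(i)\|^2-2\mu(\bar u(i)-v(i))^\top g(i)+\mu^2\|g(i)\|^2+4D\|u(i+1)-u(i)\|.
\]
Moreover $\|u-\bar u\|\le\|u\|^3/D^2$, so H\"older's inequality gives $\E|(u-\bar u)^\top g|\le\kappa\Phi s^3/D^2$. Summing over $i$, we obtain
\begin{equation}
\label{eq:step1}
\frac1T\sum_{i=1}^T\E\,\wt(i)^\top g(i)\le\frac{D^2}{2\mu T}+\frac{4D\nu}{\mu}+\frac{\mu\kappa^2\Phi^2}2+\frac{\kappa\Phi s^3}{D^2}.
\end{equation}

Next we show that no fixed weights do much better. Let $\Gamma=(b-Hw)\phi^\top$. By Assumption~\ref{as:data},
\[
\E[\Gamma(i)\mid\F_{i-1}]=R\,\wt(i)\phi^\top(i),\qquad \E\|\Gamma(i)\|_F^2\le\Phi^2(\sigma+2\kappa D)^2,
\]
and $\E\tr(\Gamma(i)^\top C(i))=\E\,\wt(i)^\top g(i)$. Fix a deterministic matrix $K$ with $\|K\|_F\le1$. Expanding $\|C(i+1)-K\|_F^2$ and summing gives
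\[
\sum_{i=1}^T\tr\big(\Gamma(i)^\top(K-C(i))\big)\le\frac1{2\beta}+\frac\beta2\sum_{i=1}^T\|\Gamma(i)\|_F^2 .
\]
We take expectations, use~\eqref{eq:step1} and maximize over $K$. This bounds $\|R\,T^{-1}\sum_i\E[\wt(i)\phi^\top(i)]\|_F$ by the bracket in~\eqref{eq:defect}.

It remains to replace $\phi$ by $\phi^\circ$. Each increment of $w_\ell$ has $L^4$ norm at most $\nu+\mu\kappa\Phi$. Also,
\[
\|w_\ell(i)-w_\ell(i-\tau_{k\ell}(i))\|\le\sum_{n=1}^{i-1}\mathbf 1\{\tau_{k\ell}(i)\ge n\}\,\|w_\ell(i-n+1)-w_\ell(i-n)\|.
\]
By H\"older's inequality, the left side has $L^2$ norm at most $\tau(\nu+\mu\kappa\Phi)$. The Lipschitz property and $\|\wt\|_{L^2}\le2D$ give the last term of~\eqref{eq:defect}.
\end{proof}

The bound involves neither the size of the network nor its mixing time. We apply it in the \emph{slow regime}. This is a family of problems on a fixed graph, indexed by $\ep\to0$, in which $\lambda,\kappa,\sigma,\tau$ are fixed and
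\[
s=O(\sqrt\ep),\qquad \nu=O(\ep),\qquad T\ge\ep^{-4/3}.
\]
These orders of $s$ and $\nu$ are the usual ones for an LMS filter of step-size $\ep$ that tracks a random drift. The MSD is then of order $\ep$. We set
\begin{equation}
\label{eq:param}
D=\ep^{5/12},\qquad \mu=\beta=\ep^{1/4}.
\end{equation}
If $\Phi=O(D)$, every term in~\eqref{eq:defect} is $O(\ep^{13/12})$. For sequences of random vectors, define
\[
\ip{U}{U'}=\frac1{\ep T}\sum_{i=1}^T\E\,U(i)^\top U'(i),\qquad |U|_\ep^2=\ip UU .
\]
Theorem~\ref{th:local} then gives, for deterministic matrices $K$ with $\|K\|_F=O(1)$,
\begin{equation}
\label{eq:orth}
\ip{\wt_k}{K\phi_k^\circ}=O(\ep^{1/12}).
\end{equation}

\subsection{Comparison with centralized co-regularization}

Consider the $1$-Lipschitz functions from $\R^L$ to $[-1,1]$. By the Arzel\`a--Ascoli theorem, they contain a sequence $\psi_1,\psi_2,\dots$ that is dense for uniform convergence on bounded sets. We use the features
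\begin{equation}
\label{eq:dict}
\phi_k=\col\Big\{w_k-y_k,\ \ \Pi_{3D}(a_\ell-w_k),\ \ 2^{-n}\sqrt\ep\,\psi_n\Big(\frac{a_\ell-w_k}{\sqrt\ep}\Big)\ :\ \ell\in\N_k^-,\ 1\le n\le\log\frac1\ep\Big\}.
\end{equation}
They are $2$-Lipschitz in each $a_\ell$ and have norm $O(D)$, so~\eqref{eq:orth} holds.

Let $\mathcal E$ be any set of edges along which $\sup_i\|w_k^\star(i)-w_\ell^\star(i)\|_{L^4}=O(\sqrt\ep)$. These are the edges where task differences are comparable to estimation errors. Across the other edges, the tasks may differ arbitrarily. Choose matrices $S_k\succ0$ and $A_{k\ell}\succeq0$, and convex Lipschitz functions $f_{k\ell}:\R^L\to\R$, all independent of $\ep$. Define
\begin{equation}
\label{eq:F}
F_i(w)=\frac12\sum_k\|w_k-y_k(i)\|_{S_k}^2+\sum_{(k,\ell)\in\mathcal E}\Big[\frac12\|w_k-w_\ell\|_{A_{k\ell}}^2+\ep f_{k\ell}\Big(\frac{w_k-w_\ell}{\sqrt\ep}\Big)\Big].
\end{equation}
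Let $J$ be the Hessian of the quadratic terms, and let $m(i)$ be the minimizer of $F_i$. The nodes know none of $\mathcal E$, $S_k$, $A_{k\ell}$ and $f_{k\ell}$.

\begin{theorem}[\textbf{Simultaneous comparison with all co-regularizers}]
\label{th:universal}
In the slow regime, algorithm~\eqref{eq:alg} with~\eqref{eq:param} and~\eqref{eq:dict} satisfies, for every cost of the form~\eqref{eq:F},
\begin{equation}
\label{eq:oracle}
\frac1T\sum_{i=1}^T\E\big[\|\wt(i)\|_J^2+\|w(i)-m(i)\|_J^2\big]\le\frac2T\sum_{i=1}^T\E\big[F_i(w^\star(i))-F_i(m(i))\big]+o(\ep).
\end{equation}
If all $f_{k\ell}$ vanish, the right side equals $T^{-1}\sum_i\E\|w^\star(i)-m(i)\|_J^2+o(\ep)$.
\end{theorem}

\begin{proof}
The first feature gives $\ip{\wt_k}{w_k-y_k}=o(1)$. Hence $|\wt_k|_\ep^2=\ip{\wt_k}{w_k^\star-y_k}+o(1)$, and so $|\wt_k|_\ep=O(1)$. Fix an edge of $\mathcal E$ with endpoints $k$ and $\ell$, and put $p=w_\ell-w_k$. Then $|p|_\ep=O(1)$ as well.

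Since $\|p\|\le2D+\|y_\ell-y_k\|$, we have $\|p-\Pi_{3D}p\|\le\|y_\ell-y_k\|^3/D^2$. We also have $\|y_\ell-y_k\|_{L^4}=O(\sqrt\ep)$ and $\|\wt_k\|_{L^4}\le2D$. By H\"older's inequality, removing the projection from this feature changes~\eqref{eq:orth} by $O(\sqrt\ep/D)=o(1)$. Thus $\ip{\wt_k}{Kp}=o(1)$ for every fixed $K$.

Now let $\psi:\R^L\to[-1,1]$ be $1$-Lipschitz, and let $\delta>0$. Choose $n$ so that $|\psi-\psi_n|\le\delta$ on the ball of radius $1/\delta$. Then $|\psi(x)-\psi_n(x)|\le\delta(1+2\|x\|)$ for all $x$. Replacing $\psi_n$ by $\psi$ in the test $\sqrt\ep\,\psi_n(p/\sqrt\ep)$ therefore changes its inner product with a coordinate of $\wt_k$ by at most $\delta|\wt_k|_\ep(1+2|p|_\ep)$. Let $\ep\to0$ and then $\delta\to0$. Working coordinatewise, we obtain
\[
\ip{\wt_k}{\sqrt\ep\,g(p/\sqrt\ep)}=o(1)\quad\text{for every bounded Lipschitz } g:\R^L\to\R^L .
\]

Fix $\delta>0$ again. Replace each $f_{k\ell}$ by a Moreau envelope that is uniformly within $\delta$ of it, and call the resulting cost $F_i^\delta$. These envelopes are convex, with bounded Lipschitz gradients. The $k$-th block of $\nabla F_i^\delta(w(i))$ is a sum of tests of the three kinds just treated. Therefore $\ip{\wt}{\nabla F^\delta(w)}=o(1)$. Strong convexity gives, at each $i$,
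\begin{align*}
F_i(w^\star)&\ge F_i(w)+\wt^\top\nabla F_i^\delta(w)+\tfrac12\|\wt\|_J^2-2|\mathcal E|\delta\ep,\\
F_i(w)&\ge F_i(m)+\tfrac12\|w-m\|_J^2 .
\end{align*}
We add these inequalities and average. Since $\delta$ is arbitrary, \eqref{eq:oracle} follows. For a quadratic cost, $2[F_i(w^\star)-F_i(m)]=\|w^\star-m\|_J^2$.
\end{proof}

\subsection{Mean-square tracking performance}
\label{sec:tracking}

We now compare the network with the best of all estimators. In this subsection, $t\in\mathbb Z$ denotes the sampling instant and $i$ denotes the iteration of~\eqref{eq:alg}. As in~\cite{source}, nodes in the same cluster share a task, and the tasks of adjacent clusters are related. Two clusters are adjacent if an edge joins them.

\begin{assumption}[Drifting Gauss--Markov tasks]
\label{as:gm}
The nodes are partitioned into connected clusters $\C_1,\dots,\C_Q$. Node $k\in\C_q$ observes $d_k(t)=x_k^\top(t)\theta_q(t)+z_k(t)$. The following conditions hold.
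\begin{enumerate}
\item The process $\theta(t)=\col\{\theta_q(t)\}$ is centered Gaussian, with $\E\,\theta(t)\theta^\top(t')=\ep\,e^{-a\ep|t-t'|}\Sigma$. The matrix $\Lambda=\Sigma^{-1}$ is local with respect to the graph of clusters.
\item The vectors $\col\{x_k(t)\}$ are i.i.d.\ over time and have finite eighth moments. A sleeping node has $x_k(t)=0$, and $R_k=\E\,x_k(t)x_k^\top(t)\succ0$. The noises $z_k(t)$ are independent centered Gaussian variables of variance $\sigma_{z,k}^2>0$.
\item The tasks, regressors, noises and ages are mutually independent. The ages satisfy the last condition of Assumption~\ref{as:slow}.
\item For some $\gamma\ge1$, we have $\gamma^{-1}\le a\le\gamma$, $\gamma^{-1}I\preceq\Sigma\preceq\gamma I$, $|\C_q|\le\gamma$, and $G_q:=\sum_{k\in\C_q}R_k/\sigma_{z,k}^2\preceq\gamma I$.
\end{enumerate}
The graph, the clusters, $a$, $\Sigma$, $\tau$ and the laws of the regressors and noises do not depend on $\ep$.
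\end{assumption}

The scaling keeps the signal-to-noise ratio per correlation time of order one. The nodes know only $\ep$ and $\gamma$. The benchmark is the conditional mean of $\theta(t)$ given all samples collected anywhere before $t$. It is computed by a centralized Kalman filter that knows the model. Its error, averaged over the nodes, is denoted by $\MSD_{\rm opt}$. No estimator based on these samples has a smaller MSD.

Theorem~\ref{th:game} does not apply directly, because the Kalman gain is in general a full matrix. However, the posterior mean of the \emph{trajectory} nearly satisfies local equations. We therefore let each node estimate $W+1$ lagged values of its task, and we hold out a few samples to test these estimates.

Fix $h\in(0,1/\gamma]$ and integers $W\ge1$ and $P\ge(W+1)/h^2$. Choose an integer $B\equiv1\pmod P$ with $\ep B\to h$. Iteration $i$ takes place at $t_i=iP$. The instants $t_i-jB$, with $i\in\mathbb Z$ and $0\le j\le W$, are called \emph{test} instants. They are all distinct, because $t_i-jB\equiv-j\pmod P$. Every other instant is a \emph{training} instant. Let $\chi_j(n)=\max\{0,1-|n/B-j|\}$. For $k\in\C_q$, with blocks indexed by $0\le j\le W$, set
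\begin{equation}
\label{eq:lift}
\begin{aligned}
w_k^\star(i)&=\col\{\theta_q(t_i-jB)\},\\
H_k(i)&=\diag\{(x_kx_k^\top)(t_i-jB)\},\qquad b_k(i)=\col\{(x_kd_k)(t_i-jB)\},\\
y_{k,j}(i)&=\frac1B\sum_{n\ge1:\ t_i-n\text{ training}}\chi_j(n)\,(x_kd_k)(t_i-n),\\
\phi_k&=\col\{y_k,\ w_k,\ a_\ell:\ell\in\N_k^-\}.
\end{aligned}
\end{equation}
The nodes run~\eqref{eq:alg} with these quantities and with~\eqref{eq:param}, starting with their sample buffers filled. For $t_i\le t<t_{i+1}$, node $k$ outputs the block $w_{k,0}(i)$. Let $\MSD$ be the mean-square error of these outputs, averaged over the nodes and over $t_1\le t<t_{T+1}$. A message has $(W+1)L$ entries and is sent once every $P$ instants. On average, this is at most $L$ numbers per link and per sampling instant.

\begin{theorem}[\textbf{Centralized tracking performance}]
\label{th:kalman}
For every $\gamma\ge1$ and $\delta\in(0,1)$, there are parameters $h$, $W$ and $P$ that depend only on $\gamma$ and $\delta$, with $W=O_\gamma(\delta^{-1}\log(2/\delta))$, such that the following holds. For every network, every dimension $L$, every model satisfying Assumption~\ref{as:gm}, and all horizons $T\ge\ep^{-4/3}$,
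\[
\limsup_{\ep\to0}\ \frac{\MSD}{\MSD_{\rm opt}}\le1+\delta .
\]
\end{theorem}

The proof uses two lemmas, which are established in the appendices. Below, $c$ denotes a constant that depends only on $\gamma$ and may change from line to line. Let $\Theta_j(i)=\theta(t_i-jB)$, and let $m_j(i)$ be its conditional mean given all samples before $t_i$. In particular, $m_0(i)$ is the benchmark at time $t_i$. Put
\[
G=\diag\{G_q\},\qquad Y_j=\col\Big\{\ep B\sum_{k\in\C_q}y_{k,j}/\sigma_{z,k}^2\Big\}_{q=1}^Q,\qquad \varrho=e^{-a\ep B}.
\]
Let $V$ be the inverse of the matrix $[\varrho^{|j-j'|}]_{0\le j,j'\le W}$. It is the precision matrix of a first-order autoregression. It is therefore tridiagonal, and $V_{j,j\pm1}=-\varrho/(1-\varrho^2)<0$.

\begin{lemma}
\label{lem:lift}
The problem~\eqref{eq:lift} is in the slow regime, with $\Phi=O(D)$ and $\sup_i\|y_k(i)\|_{L^4}=O(\sqrt\ep)$.
\end{lemma}

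\begin{lemma}
\label{lem:score}
For each $j<W$ there is a deterministic number $h_j\in[0,\ep B]$ such that
\begin{equation}
\label{eq:localeq}
\Lambda\sum_{j'}V_{jj'}m_{j'}+h_jGm_j-Y_j=r_j,\qquad \limsup_{\ep\to0}|r_j|_\ep^2\le c\,QLh^3 .
\end{equation}
Moreover, $\MSD_{\rm opt}\ge\ep L/(\gamma+\gamma^2/2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:kalman}]
All limits are taken as $\ep\to0$, with the network and $h,W,P$ fixed. By Lemma~\ref{lem:lift}, relation~\eqref{eq:orth} holds.

\emph{Step 1: agreement within clusters.} From $\ip{\wt_k}{w_k}=o(1)$ we get $|w_k|_\ep=O(1)$. If $k$ and $\ell$ are adjacent and in the same cluster, then $w_k-w_\ell=\wt_\ell-\wt_k$. Applying~\eqref{eq:orth} at both nodes gives
\[
|w_k-w_\ell|_\ep^2=\ip{\wt_\ell}{w_k-w_\ell}-\ip{\wt_k}{w_k-w_\ell}=o(1).
\]
Choose one node in each cluster, and let $\bar w_q$ be its estimate. Since clusters are connected, $|w_k-\bar w_q|_\ep=o(1)$ for all $k\in\C_q$. Write $\bar w_{\cdot j}=\col\{\bar w_{q,j}\}_{q=1}^Q$ and
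\[
e_j=m_j-\bar w_{\cdot j},\qquad \alpha_j=|\Lambda^{1/2}e_j|_\ep=O(1).
\]

\emph{Step 2: orthogonality at the level of clusters.} Fix $q$. Let $U$ be either $y_k$ with $k\in\C_q$, or $\bar w_{q'}$ with $q'$ equal or adjacent to $q$. We claim that for every $j$ and every bounded deterministic $K$,
\begin{equation}
\label{eq:orthcl}
\ip{e_{j,q}}{KU}=o(1).
\end{equation}
The vectors $y(i)$ and $w(i)$ are functions of the ages and of the samples before $t_i$. They are therefore orthogonal to $\Theta_j(i)-m_j(i)$. So the left side of~\eqref{eq:orthcl} equals $\ip{\Theta_{j,q}-\bar w_{q,j}}{KU}$. By Step~1, we may replace $\bar w_q$ by $w_k$ for any $k\in\C_q$, at a cost $o(1)$. If $U=\bar w_{q'}$ with $q'\ne q$, we choose an edge from $k\in\C_q$ to $\ell\in\C_{q'}$ and also replace $\bar w_{q'}$ by $w_\ell$. In every case, \eqref{eq:orth} at node $k$ proves the claim.

\emph{Step 3: an inequality in the lag variable.} For $j<W$, let
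\[
U_j=\Lambda\sum_{j'}V_{jj'}\bar w_{\cdot j'}+h_jG\bar w_{\cdot j}-Y_j .
\]
Since $\Lambda$ is local, the $q$-th block of $U_j$ is a sum of tests allowed in~\eqref{eq:orthcl}. Hence $\ip{e_j}{U_j}=o(1)$. By~\eqref{eq:localeq}, we also have $U_j=r_j-\Lambda\sum_{j'}V_{jj'}e_{j'}-h_jGe_j$. Now use $G\succeq0$, the signs of the off-diagonal entries of $V$, and the Cauchy--Schwarz inequality:
\begin{equation}
\label{eq:sub}
\alpha_j(V\alpha)_j\le\ip{e_j}{\Lambda\textstyle\sum_{j'}V_{jj'}e_{j'}}\le\alpha_j\,|\Sigma^{1/2}r_j|_\ep+o(1).
\end{equation}
For the last lag, \eqref{eq:orthcl} gives $\ip{e_W}{\Lambda\bar w_{\cdot W}}=o(1)$. Since $|\Lambda^{1/2}m_W|_\ep^2\le|\Lambda^{1/2}\Theta_W|_\ep^2=QL$, it follows that
\[
\alpha_W^2=\ip{e_W}{\Lambda m_W}+o(1)\le\alpha_W\sqrt{QL}+o(1).
\]
Pass to a sequence $\ep\to0$ along which $\alpha$ converges and $\alpha_0$ tends to its upper limit. We keep the same symbols for the limits, so that now $\varrho=e^{-ah}$. Then $\alpha_W\le\sqrt{QL}$, and
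\begin{equation}
\label{eq:sub2}
(V\alpha)_j\le c\sqrt{QLh^3}\qquad(j<W).
\end{equation}
When $\alpha_j>0$, this follows from~\eqref{eq:sub}. When $\alpha_j=0$, it holds because then $(V\alpha)_j\le0$.

\emph{Step 4: a maximum principle.} The first and last rows of $V^{-1}$ give $\alpha_0=\sum_j\varrho^j(V\alpha)_j$ and $\alpha_W=\sum_j\varrho^{W-j}(V\alpha)_j$. Therefore
\[
\alpha_0=\varrho^W\alpha_W+\sum_{j<W}(\varrho^j-\varrho^{2W-j})(V\alpha)_j
\le e^{-Wh/\gamma}\sqrt{QL}+\frac{c\sqrt{QLh^3}}{1-\varrho},
\]
by~\eqref{eq:sub2} and because the coefficients in the sum lie in $[0,\varrho^j]$. Since $ah\le1$, we have $1-\varrho\ge h/(2\gamma)$. Take $h\le1/2$ and $W=\lceil\gamma h^{-1}\log(1/h)\rceil$. Then $\alpha_0^2\le c\,QLh$.

\emph{Step 5: the MSD.} Between two iterations, the task moves by $O(\ep)$ in $L^2$. Holding the output constant thus changes the MSD by $o(\ep)$. By Step~1 and the orthogonality of $\Theta_0-m_0$ to the estimates,
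\[
\frac{\MSD-\MSD_{\rm opt}}{\ep}=\frac1N\sum_q|\C_q|\,|e_{0,q}|_\ep^2+o(1).
\]
The upper limit of the right side is at most $\gamma^2\alpha_0^2/N\le cLh$. With the lower bound in Lemma~\ref{lem:score}, we get $\limsup\MSD/\MSD_{\rm opt}\le1+ch$. It remains to choose $h=\min\{\delta/c,1/\gamma,1/2\}$ and $P=\lceil(W+1)/h^2\rceil$.
\end{proof}

The limit does not involve $\tau$. Link failures and delays therefore cost nothing to first order. Sleeping matters only through the samples it removes, and the centralized filter loses those samples too.

\section{Illustrative examples}
\label{sec:examples}

The first two examples use Theorem~\ref{th:universal} with $S_k=I$. Then $J\succeq I$, and the left side of~\eqref{eq:oracle} is at least $N$ times the network MSD. We write $\zeta=y-w^\star$ for the stand-alone error.

\subsection{Unknown clusters}

Suppose that the tasks are equal within unknown connected clusters, and make no assumption on the gaps between clusters. Let $\mathcal E$ be the set of edges inside clusters, and let $\mathcal L$ be its Laplacian acting on stacked vectors. Take $A_{k\ell}=\eta I$ and $f_{k\ell}=0$. Then
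\[
2[F_i(w^\star)-F_i(m)]=\zeta^\top(I+\eta\mathcal L)^{-1}\zeta .
\]
As $\eta\to\infty$, the matrix $(I+\eta\mathcal L)^{-1}$ tends to the projection that averages within clusters. Let $\ep\to0$ and then $\eta\to\infty$. Up to $o(\ep)$, the network MSD is at most that of an oracle that knows the clusters and averages the $y_k$ within each of them. Taking $\mathcal E$ empty shows that, to the same order, the network is never worse than its stand-alone estimates.

\subsection{Sparse and block-sparse differences}

Let $\Omega$ be the sum over $\mathcal E$ in~\eqref{eq:F}. It may be, for instance, a weighted $\ell_1$ or group penalty. For any subgradient $g\in\partial\Omega(w^\star)$ and any vector $x$,
\[
F_i(w^\star)-F_i(w^\star+x)\le(\zeta-g)^\top x-\tfrac12\|x\|^2\le\tfrac12\|\zeta-g\|^2 .
\]
Hence the same run of the algorithm satisfies, for every such $\Omega$,
\[
\frac1T\sum_{i=1}^T\E\|\wt(i)\|^2\le\frac1T\sum_{i=1}^T\E\operatorname{dist}^2\big(\zeta(i),\partial\Omega(w^\star(i))\big)+o(\ep).
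\]
This distance is the quantity that governs centralized proximal denoising. For a fixed signal in white Gaussian noise, with a penalty proportional to the noise level, its normalized mean square equals the worst normalized error of the proximal estimator over all noise levels~\cite{oymak}. The network meets this bound without choosing a penalty.

\subsection{The limit of selfish tuning}

For general task distributions, the $J$-norm in~\eqref{eq:pyth} cannot be replaced by the Euclidean norm, even up to a constant factor. Consider a star with $n$ leaves and $L=1$. The task of the hub is $0$, and all leaves share one standard Gaussian task. Each $y_k$ contains independent standard Gaussian noise. At equilibrium the hub outputs $0$, so each leaf outputs $y_k/2$, and the total error is $n/2$. Laplacian co-regularization with $\eta\to\infty$ makes every node output the mean of all the $y_k$. Its total error is $(2n+1)/(n+1)<2$. Here the leaves are correlated in a way that the hub's task does not explain, so the hub gains nothing by relaying their information. The Markov condition of Theorems~\ref{th:game} and~\ref{th:kalman} excludes this situation.

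\section{Conclusion and perspectives}

We showed that the nodes of an asynchronous multitask network can tune their co-regularization weights using only their own prediction errors. Without a model for the tasks, the network competes with a large family of centralized regularized estimators at once. For slowly drifting Gauss--Markov tasks, it attains the centralized optimum up to any prescribed factor, with messages whose length does not grow with the network. We did not optimize the exponents in~\eqref{eq:param} or the number of lags, and the behavior at moderate step-sizes remains to be studied. Other open directions are tasks with unknown means or several time scales, and ways of making a node relay information that is of no use to itself.

\appendices

\section{Proof of Lemma~\ref{lem:lift}}

Let $\F_{i-1}$ be generated by the whole task process, all ages, the regressors and noises at all training instants, and those at the test instants of iterations before $i$. The test regressors and noises of iteration $i$ are independent of $\F_{i-1}$. Assumption~\ref{as:data} therefore holds, with $I_{W+1}\otimes R_k$ as the mean of $H_k(i)$ and with constants that do not depend on $\ep$.

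Write $x_kd_k=x_kx_k^\top\theta_q+x_kz_k$. The weights that define $y_{k,j}$ are at most $1/B$ and sum to at most one. The first part thus contributes $O(\sqrt\ep)$ in $L^4$. The second part is a weighted sum of independent centered vectors, and contributes $O(B^{-1/2})=O(\sqrt\ep)$. So $y_k(i)$ and $w_k^\star(i)$ are both $O(\sqrt\ep)$ in $L^4$, and $s=O(\sqrt\ep)$.

From one iteration to the next, $O(B)$ of these weights change by $O(P/B^2)$, and at most $P$ new weights of size at most $1/B$ appear. Hence $\|y_k(i+1)-y_k(i)\|_{L^4}=O(\ep)$. The increments of $w_k^\star(i)$ are $O(\ep)$ in $L^2$ by the covariance formula. Thus $\nu=O(\ep)$. Finally, $\|w_\ell\|\le D+\|y_\ell\|$, and the ages are independent of $y$. This gives $\Phi=O(D)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:score}}

Fix $i$ and $j<W$. For $n\ge0$, define
\[
u_j(n)=\sum_{j'}V_{jj'}\,e^{-a\ep|n-j'B|}.
\]
At the knots $0,B,\dots,WB$, this function equals one at $jB$ and zero elsewhere. Between consecutive knots, it is a combination of $e^{a\ep n}$ and $e^{-a\ep n}$. Beyond $WB$, it is a multiple of $e^{-a\ep n}$ and hence zero. It follows that
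\begin{equation}
\label{eq:hat}
u_j(n)=\frac{\sinh(a\ep B\chi_j(n))}{\sinh(a\ep B)},\qquad 0\le\chi_j(n)-u_j(n)\le\frac{(a\ep B)^2}6 .
\end{equation}
The inequalities use the convexity of $\sinh$ on $[0,\infty)$ and the bound $1-x/\sinh x\le x^2/6$.

Put
\[
\xi(t)=\col\Big\{\sum_{k\in\C_q}\frac{x_k(t)z_k(t)}{\sigma_{z,k}^2}\Big\},\qquad
\widehat G(t)=\diag\Big\{\sum_{k\in\C_q}\frac{x_k(t)x_k^\top(t)}{\sigma_{z,k}^2}\Big\}.
\]
The vectors $\xi(t)$ are independent and centered, with covariance $G$. The matrices $\widehat G(t)$ are independent, with mean $G$. Consider
\[
Z_j=\Lambda\sum_{j'}V_{jj'}\Theta_{j'}-\ep\sum_{n\ge1}u_j(n)\,\xi(t_i-n).
\]
Condition on all regressors. Then $Z_j$ and the observations are jointly Gaussian and centered. For $k\in\C_q$ and $n\ge1$, each of the two terms of $Z_j$ has the same covariance with $d_k(t_i-n)$. This covariance is the vector with $\ep u_j(n)x_k(t_i-n)$ in block $q$ and zeros elsewhere. The two contributions cancel, so $Z_j$ has conditional mean zero given all samples before $t_i$.

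Let $\chi_j'(n)$ equal $\chi_j(n)$ if $t_i-n$ is a training instant, and zero otherwise. This does not depend on $i$. Set $h_j=\ep\sum_{n\ge1}\chi_j'(n)\le\ep B$. By~\eqref{eq:lift},
\[
Y_j=\ep\sum_{n\ge1}\chi_j'(n)\big[\xi(t_i-n)+\widehat G(t_i-n)\theta(t_i-n)\big].
\]
Consequently,
\begin{equation}
\label{eq:decomp}
\Lambda\sum_{j'}V_{jj'}\Theta_{j'}+h_jG\Theta_j-Y_j=Z_j+E_1-E_2-E_3,
\end{equation}
where
\begin{align*}
E_1&=\ep\sum_{n\ge1}\big(u_j(n)-\chi_j'(n)\big)\xi(t_i-n),\\
E_2&=\ep\sum_{n\ge1}\chi_j'(n)\big(\widehat G(t_i-n)-G\big)\theta(t_i-n),\\
E_3&=\ep\sum_{n\ge1}\chi_j'(n)\,G\big(\theta(t_i-n)-\Theta_j\big).
\end{align*}
Each sum runs over an interval of at most $2B$ instants. At most $(2B/P+1)(W+1)$ of these are test instants. By~\eqref{eq:hat} and $(W+1)/P\le h^2$,
\[
|E_1|_\ep^2\le\tr(G)\Big(\frac{a^4h^5}{18}+2h^3\Big)+o(1).
\]
Given the tasks, the terms of $E_2$ are independent and centered, so $|E_2|_\ep^2=O(\ep^2B)=o(1)$. Finally, $\E\|\theta(t)-\theta(t')\|^2\le2a\ep^2B\tr\Sigma$ when $|t-t'|\le B$. The triangle inequality then gives
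\[
|E_3|_\ep^2\le2a\gamma^2h^3\tr\Sigma+o(1).
\]
Both traces are at most $\gamma QL$. Take the conditional mean of~\eqref{eq:decomp} given the samples before $t_i$. This removes $Z_j$ and does not increase the norm of the remainder, which proves~\eqref{eq:localeq}.

For the lower bound we use a Bayesian Cram\'er--Rao argument. Let
\[
Z=\Lambda\Theta_0-\ep\sum_{n\ge1}e^{-a\ep n}\xi(t_i-n).
\]
The covariance computation above shows that $Z$ also has conditional mean zero given the samples before $t_i$. Hence
\[
\E(\Theta_0-m_0)Z^\top=\E\,\Theta_0Z^\top=\ep I,\qquad \E ZZ^\top\preceq\ep\big(\Lambda+G/(2a)\big).
\]
By the matrix Cauchy--Schwarz inequality, the covariance of $\Theta_0-m_0$ is at least
\[
\ep\big(\Lambda+G/(2a)\big)^{-1}\succeq\frac{\ep}{\gamma+\gamma^2/2}\,I .
\]
Each node therefore has mean-square error at least $\ep L/(\gamma+\gamma^2/2)$. \hfill$\square$

\begin{thebibliography}{99}

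\bibitem{sayed} A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol.~7, 2014.

\bibitem{chen} J.~Chen, C.~Richard, and A.~H. Sayed, ``Multitask diffusion adaptation over networks,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.

\bibitem{prox} R.~Nassif, C.~Richard, A.~Ferrari, and A.~H. Sayed, ``Proximal multitask learning over networks with sparsity-inducing coregularization,'' arXiv:1509.01360, 2015.

\bibitem{graphs} R.~Nassif, S.~Vlaski, C.~Richard, and A.~H. Sayed, ``Learning over multitask graphs, Parts I and II,'' \emph{IEEE Open J. Signal Process.}, vol.~1, 2020.

\bibitem{source} R.~Nassif, C.~Richard, A.~Ferrari, and A.~H. Sayed, ``Multitask diffusion adaptation over asynchronous networks,'' arXiv:1412.1798, 2014.

\bibitem{zhao} X.~Zhao and A.~H. Sayed, ``Distributed clustering and learning over networks,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.

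\bibitem{wang} Y.~Wang, W.~P. Tay, and W.~Hu, ``A multitask diffusion strategy with optimized inter-cluster cooperation,'' arXiv:1703.01888, 2017.

\bibitem{wan1} Z.~Wan and S.~Vlaski, ``Multitask learning with learned task relationships,'' arXiv:2510.10570, 2025.

\bibitem{wan2} Z.~Wan and S.~Vlaski, ``Decentralized multitask learning over learned task graphs,'' arXiv:2608.26989, 2026.

\bibitem{das} S.~Das and J.~M.~F. Moura, ``Consensus+innovations distributed Kalman filter with optimized gains,'' arXiv:1605.06096, 2016.

\bibitem{kar} S.~Kar, J.~M.~F. Moura, and H.~V. Poor, ``Distributed linear parameter estimation: Asymptotically efficient adaptive strategies,'' arXiv:1109.4960, 2011.

\bibitem{mossel} E.~Mossel, N.~Olsman, and O.~Tamuz, ``Efficient Bayesian learning in social networks with Gaussian estimators,'' arXiv:1002.0747.

\bibitem{dasaratha} K.~Dasaratha, B.~Golub, and N.~Hak, ``Learning from neighbors about a changing state,'' arXiv:1801.02042, 2018.

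\bibitem{babus} A.~Babus and P.~Kondor, ``Trading and information diffusion in over-the-counter markets,'' \emph{Econometrica}, vol.~86, 2018.

\bibitem{kearns} M.~Kearns, A.~Roth, and E.~Ryu, ``Networked information aggregation via machine learning,'' arXiv:2507.09683, 2025.

\bibitem{bateni} M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam, ``Optimal rates for agentic networked information aggregation,'' arXiv:2609.05318, 2026.

\bibitem{radner} R.~Radner, ``Team decision problems,'' \emph{Ann. Math. Statist.}, vol.~33, 1962.

\bibitem{gopalan} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder, ``Loss minimization through the lens of outcome indistinguishability,'' in \emph{Proc. ITCS}, 2023.

\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{cutkosky} A.~Cutkosky, H.~Mehta, and F.~Orabona, ``Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion,'' in \emph{Proc. ICML}, 2023.

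\bibitem{oymak} S.~Oymak and B.~Hassibi, ``Sharp MSE bounds for proximal denoising,'' \emph{Found. Comput. Math.}, vol.~16, 2016.

\end{thebibliography}

\end{document}
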